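# Deep Kernel Warping Can Be Exponentially Sensitive to Its Invariance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping encodes invariance by contracting the feature directions along which equivalent examples differ. A warped convolutional kernel network is non-expansive in its input. We show that this stability does not extend to the pairs of examples that define the warps. Consider $n$ layers with a nonlinear homogeneous dot-product kernel, each warping the whole feature map by $(I+ZZ^*)^{-1/2}$ with pairs of total weight $\lambda$. Once $\lambda$ exceeds a constant depending on the kernel, the worst-case Lipschitz constant of the deep kernel with respect to the pairs is $\Theta(\sqrt\lambda)^n$. If all layers share the same pairs and $\lambda\gtrsim n^4$, any estimator needs $(c\lambda/n^4)^n$ sampled pairs in the worst case to reach accuracy of order $n^{-2}$, and this power of $\lambda$ is optimal. In the same regime, random Fourier approximation of the exponential kernel needs at least order $(c\lambda/n^4)^{n-1}$ features. The lower bounds come from one explicit example, in which the network iterates a map of logistic type.

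## 1 Introduction

Knowledge of invariance often arrives in the form of examples: this image and that transformed copy should receive the same prediction. Ma, Ganapathiraman and Zhang [1] turn such knowledge into a representation by warping a reproducing kernel Hilbert space (RKHS). They approximate the result with Fourier features, and they insert warps between the layers of a convolutional kernel network (CKN) [2, 3]. Because each warp is non-expansive, the effect of deforming an input is bounded by a sum of layerwise terms [1, Property 1 and Lemma 1].

That analysis holds the warps fixed. Yet the warps are computed from examples, which we call *anchors*, and these pass through all earlier layers. An error in one warp displaces the anchors of the next. Whether the deep kernel can be learned from samples, or computed with random features, depends on how these errors accumulate.

Our goal is to determine the worst-case rate. We work with pairwise invariances of total weight $\lambda$ per layer, under the standard CKN assumptions on the kernel (Section 2). Our first result is that, for every nonlinear kernel and large $\lambda$, errors can grow by a factor of order $\sqrt\lambda$ per layer, and by no more (Section 3). This happens even when every warp has condition number at most $\sqrt2$. Secondly, at fixed depth $n\ge2$ and a fixed small accuracy, the minimax number of sampled pairs is $\Theta(\lambda^n)$ as $\lambda\to\infty$ (Section 4). Thirdly, for the exponential kernel and $\lambda\gtrsim n^4$, random Fourier approximation can require width exponential in $n$ (Section 5).

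**Related work.** Modeling invariances by linear functionals is developed in [4]. Related data-dependent kernels appear in [5, 6], and [7] extends warping to semi-norms. To our knowledge, none of these works, nor [1], bounds the dependence of a multilayer warped kernel on its anchors. Without warping, compositional ReLU kernels are approximated at a width polynomial in the depth [8].

Exponential sensitivity is known for deep networks with expanding layers [9, 10], and we borrow from Telgarsky [9] the idea of making depth iterate a unimodal map. The closest data-dependent examples are gradient explosion under batch normalization [11, 12] and the divergence of ensemble Kalman filters [13]. Batch normalization can stretch its input. In our example, every layer of the exact network is non-expansive for each fixed set of anchors, so all the growth comes from feedback between anchors and warps.

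## 2 Preliminaries

**Kernel warping.** Let $\varphi$ be the feature map of an RKHS $\mathcal H$, and let $Z=(z_1,\ldots,z_m)$ collect invariance representers. Adding $\sum_i\langle z_i,f\rangle^2$ to $\|f\|^2$ gives an RKHS with kernel $\langle\varphi(x),(I+ZZ^*)^{-1}\varphi(x')\rangle$ [1, Theorem 2]. As in Appendices B and C of [1], we realize the warp by the symmetric root $(I+ZZ^*)^{-1/2}$ and apply it to whole feature maps.

**Convolutional layers.** Images lie in $L^2(\mathbb R^d)$. Layer $k$ has three operators.

- $P_k$ extracts patches: $P_kf(u)=f(u+\cdot)\in L^2(\nu_k)$, where $\nu_k$ is a probability measure.
- $M_k$ applies to each patch the feature map $\varphi_k$ of the kernel $\|y\|\|y'\|\,\kappa\big(\langle y,y'\rangle/(\|y\|\|y'\|)\big)$.
- $A_k$ pools by convolution with a probability measure.

The patch and pooling measures form the *architecture*. It is *pixelwise* if all of them are point masses at $0$. Following [3], we assume
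$$\kappa(t)=\sum_{j\ge0}\kappa_jt^j,\qquad \kappa_j\ge0,\qquad \kappa(1)=1,\qquad \kappa'(1)\le1 .$$
Then $\varphi_k$ is positively homogeneous, norm-preserving and non-expansive. Put
$$\alpha:=1+\kappa(-1)\in[0,2].$$
The assumptions force $\kappa(t)=t$ when $\kappa_0=0$. Hence $\alpha\ge2\kappa_0>0$ for every nonlinear $\kappa$.

**The warped network.** An anchor set consists of pairs $(a_i,b_i)$ of images. Pair $i$ has weight $\lambda_{k,i}\ge0$ at layer $k$, where $\sum_i\lambda_{k,i}\le\lambda$. Starting from an initial pooling $\Psi_0=A_0$, define
$$\Phi_k=M_kP_k\Psi_{k-1},\qquad z_{k,i}=\sqrt{\lambda_{k,i}}\,\big(\Phi_k(a_i)-\Phi_k(b_i)\big),$$
$$W_k=(I+Z_kZ_k^*)^{-1/2},\qquad \Psi_k=A_kW_k\Phi_k. \tag{1}$$
The deep kernel is $K_n(x,x')=\langle\Psi_n(x),\Psi_n(x')\rangle$. In all theorems, anchors and test images have norm at most 1. The distance between two anchor sets with the same weights is the largest distance between corresponding images.

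Our examples use $n\ge2$ pairs and one of two schedules.

- *Sequential:* layer $k$ uses only pair $k$, with weight $\lambda$. We set $N=1$.
- *Shared:* every layer uses every pair, with weight $\lambda/n$. We set $N=n$.

The bounds are stated in terms of a gain and a gap, whose constants are not optimized:
$$G:=\frac{\alpha\sqrt\lambda}{6400\,N^2},\qquad \Delta:=\frac{\alpha}{120000\,N^2}. \tag{2}$$
All proofs are in Appendix A.

## 3 Sensitivity to the Anchors

We begin with an upper bound.

**Theorem 1.** *For any architecture and weights, two anchor sets at distance $\delta$ give kernels with*
$$|K_n(x,x')-K_n'(x,x')|\le2(1+2\sqrt\lambda)^n\delta .$$

Without a nonlinearity this bound is very loose, because consecutive warps merge into one.

**Property 1.** *For the pixelwise architecture and $\kappa(t)=t$, the bound improves to $4\sqrt{n\lambda}\,\delta$.*

Any nonlinearity restores the exponential rate.

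**Theorem 2.** *Fix a nonlinear $\kappa$, any architecture of depth $n\ge2$, and either schedule. If $G\ge2$, there are an image $x$ and two anchor sets at distance at most $G^{-n}$ such that*
$$|K_n(x,x)-K_n'(x,x)|\ge\Delta .$$
*In both networks, $2^{-1/2}I\preceq W_k\preceq I$ for all $k$.*

Taking the sequential schedule, the worst-case Lipschitz constant lies between $(c\sqrt\lambda)^n$ and $(C\sqrt\lambda)^n$ for large $\lambda$. The constants, and the threshold on $\lambda$, depend only on $\kappa$.

The instability can also be present along an entire segment of anchor sets.

**Theorem 3.** *For every nonlinear $\kappa$ there is a $\lambda\le10^7/\alpha^2$ with the following property under the sequential schedule. For any architecture of depth $n\ge2$, there are an image $x$ and anchor sets $D_v$, affine in $v\in[0,2]$, such that $K_n(x,x)$ varies by at least $\Delta$ on every subinterval of length $2\pi(2/3)^{n-1}$.*

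### 3.1 Construction

The kernel map acts linearly on nonnegative pixels and bends at zero. We arrange for the two images of pair $k$ to straddle zero at two pixels just as they enter layer $k$. The amount of straddling affects the $k$-th warp, which in turn determines how far pair $k+1$ straddles zero. Symmetry prevents the other pairs from interfering.

We first use the pixelwise architecture, with disjoint unit cubes as pixels. It is convenient to allow images of norm at most 6 and to give each active pair the weight $w=\lambda/(36N)$. Dividing the images by 6 and multiplying the weights by 36 restores the normalization of Section 2. This leaves every representer unchanged and divides $K_n$ by 36.

**Pixels.** Take blocks $B_i=\{u_i^{\sigma\rho}:\sigma,\rho\in\{+,-\}\}$ for $1\le i\le n+1$, and extra pixels $o_i^\pm$ for $1\le i\le n$. For $i\le n$ let
$$S_i=B_i\cup B_{i+1}\cup\{o_i^+,o_i^-\}.$$
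The involution $\pi_i$ flips $\rho$ in $B_i$, flips $\sigma$ in $B_{i+1}$, and exchanges $o_i^\pm$. Let $\chi_i$ be the image that equals, at each pixel of $S_i$, the sign that $\pi_i$ flips, and is zero elsewhere. The $\pi_i$ commute, $\|\chi_i\|^2=10$, $\pi_i\chi_i=-\chi_i$, and $\pi_j\chi_i=\chi_i$ for $j\ne i$.

**Parameters.** Assume $\lambda\ge90$ and put $\eta=\sqrt{0.9/\lambda}\le1/10$. Let $r_k=1$ for the sequential schedule and $r_k=(1+(k-1)/n)^{-1/2}$ for the shared one. Set
$$\eta_k=\eta r_k,\qquad \gamma_k=\frac{1-r_k}{10},\qquad \epsilon_k=4w\eta_k^2=\frac{r_k^2}{10N},\qquad \beta(g)=\frac{1-(1+g)^{-1/2}}{g},$$
with $\beta(0)=1/2$. For $v\in[0,2]$ define
$$g_k(v)=\epsilon_k\big(10-\alpha v(2-v)\big),\qquad F_k(v)=\epsilon_k\,\beta(g_k(v))\,(r_k+\alpha\gamma_kv),$$
$$T_k(v)=\frac{F_k(v)-F_k(0)}{\eta_{k+1}},\qquad Q(v)=\frac{\epsilon_n(r_n+\alpha\gamma_nv)^2}{1+g_n(v)}. \tag{3}$$
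For $v<0$, these functions take their values at $0$.

**Images.** For $2\le i\le n$ put $h_i=\gamma_{i-1}+F_{i-1}(0)+\eta_i\in[0,1]$. Let $y_i$ be the indicator of $S_{i-1}\cup S_i$, modified to equal $h_i$ at $u_i^{+\pm}$ and $4-2h_i$ at $o_{i-1}^+$. Define
$$a_i=y_i+\eta\chi_i,\qquad b_i=\pi_ia_i .$$
The test image is $x=y_{n+1}:=\mathbf 1_{S_n}+\mathbf 1_{o_n^+}$. By inspection, for $2\le i\le n+1$,
$$\langle y_i,\chi_{i-1}\rangle=1,\qquad \pi_jy_i=y_i\quad(j\ne i-1). \tag{4}$$

The first pair has two parameters, $v_1\in[0,2]$ and $\vartheta\in[1/2,2]$. Let $y_1$ be the indicator of $S_1$, modified to equal $\eta(1-v_1)$ at $u_1^{+\pm}$, and put
$$a_1=\sqrt\vartheta\,(y_1+\eta\chi_1),\qquad b_1=\pi_1a_1 .$$
All these images have squared norm at most 30.

### 3.2 Analysis

The network reduces exactly to a scalar recursion.

**Lemma 1.** *Put*
$$v_2=\frac{\vartheta\epsilon_1\beta(\vartheta g_1(v_1))-F_1(0)}{\eta_2},\qquad v_{k+1}=T_k(v_k)\quad(2\le k<n), \tag{5}$$
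*so that $v_2=T_1(v_1)$ when $\vartheta=1$. If $v_2,\ldots,v_n\le2$, the pixelwise network satisfies*
$$K_n(x,x)=\|x-\gamma_n\chi_n\|^2-Q(v_n).$$

The recursion expands near its fixed point $0$.

**Lemma 2.** *Let $\alpha>0$. Then $Q(1)-Q(0)>36\Delta$, and $T_k(v)\ge Gv$ on $[0,1]$. If $G\ge2$, there are $v_k^*\in(0,G^{k-n}]$ with $v_n^*=1$ and $T_k(v_k^*)=v_{k+1}^*$ for $1\le k<n$.*

To reach other architectures we enlarge the pixels by the unitary dilation $U_Lf(u)=L^{-d/2}f(u/L)$.

**Lemma 3.** *Fix any architecture, a finite anchor set and a test image $x$. If all images are dilated by $U_L$, then as $L\to\infty$ the value $K_n(U_Lx,U_Lx)$ tends to the pixelwise value $K_n(x,x)$ for the original images.*

## 4 Sampled Invariances

Suppose the pairs follow a distribution $\mu$, used at every layer. The population kernel $K_n^\mu$ is defined by (1), with $Z_kZ_k^*$ replaced by
$$\lambda\,\mathbb E_{(a,b)\sim\mu}\big[(\Phi_k(a)-\Phi_k(b))(\Phi_k(a)-\Phi_k(b))^*\big].$$
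The empirical kernel $\hat K_n$ uses $m$ independent pairs, each with weight $\lambda/m$ at every layer.

**Theorem 4.** *Fix any architecture of depth $n$, and take $N=n$ in (2).*

*(a) For all $\mu$, $x$ and $x'$,*
$$\mathbb E\,|\hat K_n(x,x')-K_n^\mu(x,x')|\le\frac{5(1+2\sqrt\lambda)^n}{\sqrt m}.$$

*(b) Let $\kappa$ be nonlinear, $n\ge2$ and $G\ge2$. There are an image $x$ and two finitely supported distributions with the following property. Every estimator of $K_n^\mu(x,x)$ from $m\le G^{2n}/8$ independent pairs errs by at least $\Delta/2$, with probability at least $3/8$, under one of them.*

For fixed $n\ge2$ and nonlinear $\kappa$, the minimax sample size for error below $\Delta/2$ with probability $2/3$ is therefore $\Theta(\lambda^n)$ as $\lambda\to\infty$. When $\lambda$ is a large constant times $n^4$, it is exponential in $n$.

## 5 Finite Approximation

Let $\kappa(t)=e^{t-1}$, which is the Gaussian kernel on the unit sphere, and let the patch measures have finite support. The Fourier approximation [14] replaces $\varphi_k$ in (1) by
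$$\tilde\varphi_k(y)=\frac{\|y\|}{\sqrt{p_k}}\Big(\cos\big\langle\omega_{k,j},\tfrac{y}{\|y\|}\big\rangle,\ \sin\big\langle\omega_{k,j},\tfrac{y}{\|y\|}\big\rangle\Big)_{j\le p_k},\qquad\tilde\varphi_k(0)=0,$$
where the $\omega_{k,j}$ are independent standard Gaussian vectors. The representers are computed from these features. Call the resulting kernel $\tilde K_n$.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds in this setting, for either schedule, $n\ge2$ and $G\ge2$. For any widths $p_1,\ldots,p_n$ with $p_1\le cG^{2n-2}$, there are $n$ anchor pairs and an image $x$ such that*
$$\Pr\big(|\tilde K_n(x,x)-K_n(x,x)|\ge\Delta\big)\ge c .$$

Only the first width is restricted, so widening the later layers does not remove the error.

## 6 Conclusion

The additive error propagation that [1] obtains for inputs cannot be extended to anchors, sampling error or Fourier approximation without further assumptions. For anchors and sampling we have identified the exact power of $\lambda$.

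These are worst-case results for pairwise invariances and large $\lambda$. The pixelwise example has $6n+4$ pixels, while for other architectures we do not bound the dilation needed. We also do not prove an upper bound matching Theorem 5. The example relies on patches that pass near zero, and it would be useful to know whether excluding them leads to polynomial bounds.

## A Proof

**Proof of Theorem 1.** We first show that
$$\|(I+ZZ^*)^{-1/2}-(I+Z'Z'^*)^{-1/2}\|\le\|Z-Z'\|_{\rm HS}. \tag{6}$$
Let $X=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, define $X'$ likewise, and let $q(t)=(1+t^2)^{-1/2}$, which is $\frac12$-Lipschitz. The two warps are the upper left blocks of $q(X)$ and $q(X')$. Take orthonormal eigenbases $(f_i)$ of $X$ and $(f_j')$ of $X'$, with eigenvalues $t_i$ and $t_j'$. The standard expansion (cf. [15]) gives
$$\|q(X)-q(X')\|_{\rm HS}^2=\sum_{i,j}|q(t_i)-q(t_j')|^2\langle f_i,f_j'\rangle^2\le\tfrac14\|X-X'\|_{\rm HS}^2=\tfrac12\|Z-Z'\|_{\rm HS}^2 ,$$
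which proves (6).

Let $\delta_k$ be the largest distance between corresponding representations of an anchor or test image after layer $k$. Then $\delta_0\le\delta$ and $\|Z_k-Z_k'\|_{\rm HS}\le2\sqrt\lambda\,\delta_{k-1}$. All representations have norm at most 1, so (6) gives $\delta_k\le(1+2\sqrt\lambda)\delta_{k-1}$. The kernels differ by at most $2\delta_n$. □

**Proof of Property 1.** Here $\varphi_k$ may be taken to be the identity, so $\Psi_k$ is linear and invertible. Put $C_k=\sum_i\lambda_{k,i}(a_i-b_i)(a_i-b_i)^*$. Then
$$\Psi_k^*\Psi_k=\Psi_{k-1}^*(I+\Psi_{k-1}C_k\Psi_{k-1}^*)^{-1}\Psi_{k-1}=\big((\Psi_{k-1}^*\Psi_{k-1})^{-1}+C_k\big)^{-1}.$$
Thus $K_n(x,x')=\langle x,(I+\sum_kC_k)^{-1}x'\rangle$. This is a single warp of total weight at most $n\lambda$, which by (6) moves by at most $2\sqrt{n\lambda}\,\delta$. □

**Proof of Lemma 1.** For later use, we prove the lemma with two extensions.

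- **(E1)** The $\varphi_k$ may be any positively homogeneous, norm-preserving maps. Set $e_0=1$, $e_k=\varphi_k(e_{k-1})$ and $e_k'=\varphi_k(-e_{k-1})$. In the formulas for layer $k$, read $\alpha$ as $1+\langle e_k,e_k'\rangle$. The images do not depend on $\alpha$.
- **(E2)** The first pair and its weights may be replaced by any others that leave $z_{1,1}$ unchanged, provided $b_1=\pi_1a_1$ and $a_1$ is fixed by $\pi_2,\ldots,\pi_n$.

Identify $te_k$ with the real number $t$. Then $M_k$ fixes nonnegative values and sends $-t<0$ to $te_k'$. Write $f^k=\Psi_{k-1}(f)$ for the representation entering layer $k$.

*Step 1: symmetry.* We claim that for all $k$ and $i$,
$$b_i^k=\pi_ia_i^k,\qquad \pi_ja_i^k=a_i^k\quad(j>i). \tag{7}$$
This holds for $k=1$. Assume it for $k$. Since $M_k$ commutes with pixel permutations, $z_{k,i}$ is odd under $\pi_i$ and fixed by $\pi_j$ for $j>i$. In particular, it is supported on $S_i$ and orthogonal to every map fixed by $\pi_i$. The representers are therefore mutually orthogonal, and
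$$W_k=I-\sum_j\beta(\|z_{k,j}\|^2)\,z_{k,j}z_{k,j}^*. \tag{8}$$
Only the terms with $j\le i$ act on $M_ka_i^k$ and $M_kb_i^k$. Those terms commute with every $\pi_l$, $l\ge i$. This proves (7) for $k+1$.

*Step 2: the induction hypothesis.* We show that the following hold at layer $k$.

- **(i)** $a_i^k=y_i-\gamma_k\chi_{i-1}+\eta_k\chi_i$ for $k<i\le n$, and $x^k=x-\gamma_k\chi_n$.
- **(ii)** On $S_k$, the map $a_k^k-\eta_k\chi_k$ is real and fixed by $\pi_k$. It equals $\eta_k(1-v_k)$ at $u_k^{+\pm}$ and is at least 1 at the other eight pixels.

Take $\vartheta=1$ for now. Then both statements hold for $k=1$. Assume them for some $k\le n$.

*Step 3: the later pairs.* For $k<i\le n$ we have $h_i\ge\gamma_k+\eta_k$. This is immediate for the sequential schedule. For the shared schedule, $r_{k+1}=r_k(1+10\epsilon_k)^{-1/2}$, so
$$F_k(0)=\gamma_{k+1}-\gamma_k. \tag{9}$$
Hence $h_i=\gamma_i+\eta_i=\frac1{10}-r_i(\frac1{10}-\eta)$, which is nondecreasing in $i$.

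It follows that $x^k$, and $a_i^k$ and $b_i^k$ for $i>k$, are nonnegative, so $M_k$ fixes them. For $i>k$, the representer $z_{k,i}$ is then $\sqrt{\epsilon_k}\chi_i$ in the shared schedule and $0$ in the sequential one.

By (4) and Step 1, only the term $j=i-1$ of (8) acts on $y_i-\gamma_k\chi_{i-1}$, and only the term $j=i$ acts on $\chi_i$. Also $\langle y_i-\gamma_k\chi_{i-1},\chi_{i-1}\rangle=r_k$. Using (9) in the shared case, both schedules give
$$W_k(\eta_k\chi_i)=\eta_{k+1}\chi_i\qquad(k<i\le n),$$
$$W_k(y_i-\gamma_k\chi_{i-1})=y_i-\gamma_{k+1}\chi_{i-1}\qquad(k+2\le i\le n+1).$$
For $k<n$ this proves (i) at layer $k+1$.

*Step 4: the current pair.* Suppose first that $v=v_k\in[0,2]$. By (ii), $a_k^k$ equals $\eta_k(2-v)$ at $u_k^{++}$ and $-\eta_kv$ at $u_k^{+-}$. It is positive on the rest of $S_k$. Therefore $z_{k,k}=\sqrt{\epsilon_k}\chi_k$ except at $u_k^{+\pm}$, where it equals
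$$\pm\tfrac12\sqrt{\epsilon_k}\,\zeta,\qquad \zeta=(2-v)e_k-ve_k'.$$
Since $\langle e_k,e_k'\rangle=\alpha-1$, we have $\|\zeta\|^2=4-2\alpha v(2-v)$ and $\langle\zeta,e_k\rangle=2-\alpha v$.

Let $f=y_{k+1}-\gamma_k\chi_k$. It satisfies $\langle f,\chi_k\rangle=r_k$ and $f(u_k^{++})-f(u_k^{+-})=-2\gamma_k$. Consequently,
$$\|z_{k,k}\|^2=g_k(v),\qquad \langle z_{k,k},f\rangle=\sqrt{\epsilon_k}\,(r_k+\alpha\gamma_kv). \tag{10}$$
If instead $v_k<0$, then $a_k^k$ is nonnegative on $S_k$, and the same formulas hold with $v=0$.

Let $k<n$. Since $S_k\cap S_{k+1}=B_{k+1}$, equations (8) and (10) give
$$W_kf=y_{k+1}-\big(\gamma_k+F_k(v_k)\big)\chi_k\quad\text{on }S_{k+1}.$$
At $u_{k+1}^{+\pm}$ this equals $h_{k+1}-\gamma_k-F_k(v_k)=\eta_{k+1}(1-T_k(v_k))$. At the other eight pixels it is at least 1. As $a_{k+1}^{k+1}=W_kf+\eta_{k+1}\chi_{k+1}$, statement (ii) holds at layer $k+1$.

For $k=n$ we have $f=x^n$, and so
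$$K_n(x,x)=\|f\|^2-\frac{\langle z_{n,n},f\rangle^2}{1+\|z_{n,n}\|^2}=\|x-\gamma_n\chi_n\|^2-Q(v_n).$$

*Step 5: the first pair.* A general $\vartheta$ multiplies $z_{1,1}$ by $\sqrt\vartheta$. Since $r_1=1$ and $\gamma_1=0$, this replaces $F_1(v_1)$ in Step 4 by $\vartheta\epsilon_1\beta(\vartheta g_1(v_1))$. Thus (i) and (ii) hold at layer 2 with $v_2$ given by (5), and the induction continues unchanged. The first pair entered the argument only through (7) and $z_{1,1}$, which gives (E2). □

**Proof of Lemma 2.** From $\beta(g)=\frac12\int_0^1(1+tg)^{-3/2}dt$ we obtain
$$-\beta'(g)=\frac34\int_0^1t(1+tg)^{-5/2}dt\ \ge\ \frac38\,2^{-5/2}>\frac1{16}\qquad(0\le g\le1). \tag{11}$$
Note that $r_k^2\ge\frac12$, $\epsilon_k\ge\frac1{20N}$, $0\le g_k\le1$ and $\eta_{k+1}\le r_k/\sqrt\lambda$. For $v\in[0,1]$ it follows that
$$T_k(v)\ge\frac{\epsilon_kr_k\big(\beta(g_k(v))-\beta(g_k(0))\big)}{\eta_{k+1}}\ge\frac{\alpha\epsilon_k^2\sqrt\lambda}{16}\,v(2-v)\ge Gv .$$
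Similarly,
$$Q(1)-Q(0)\ge\epsilon_nr_n^2\Big(\frac1{1+g_n(1)}-\frac1{1+g_n(0)}\Big)\ge\frac{\alpha\epsilon_n^2r_n^2}{4}\ge\frac{\alpha}{3200N^2}>36\Delta .$$
Finally, $T_k$ is continuous, $T_k(0)=0$ and $T_k(1)\ge G$. If $G\ge2$, the intermediate value theorem gives preimages $v_{n-1}^*,\ldots,v_1^*\in(0,1]$ in turn, and $v_k^*\le v_{k+1}^*/G$. □

**Proof of Lemma 3.** Conjugate the network by $U_L$. By homogeneity, $M_k$ is unchanged. The patch operator becomes $P_k^L$, with all offsets divided by $L$. Let $J$ be the isometry that sends a value to the constant patch. Continuity of translations in $L^2$ and dominated convergence give
$$\|P_k^Lf-Jf\|^2=\int\|f(\cdot+s/L)-f\|^2\,d\nu_k(s)\longrightarrow0 .$$
Likewise, the conjugated pooling operators tend strongly to $I$.

These operators are contractions, $M_k$ is Lipschitz, and $W_k$ is continuous in $Z_k$ by (6). By induction on $k$, the representations of the anchors and of $x$ converge to those of the pixelwise network with feature maps $\varphi_k\circ J$. Since $J$ is an isometry, these are feature maps of the same kernel.

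The convergence used only that each $\varphi_k$ is Lipschitz and positively homogeneous. It therefore also holds for every realization of the maps $\tilde\varphi_k$. □

**Proof of Theorem 2.** Take $\vartheta=1$ and compare $v_1=0$ with $v_1=v_1^*$. These give $v_n=0$ and $v_n=1$. By Lemmas 1 and 2, the normalized pixelwise kernel values differ by more than $\Delta$. The normalized anchor sets are at distance
$$\tfrac{\sqrt2}{6}\,\eta v_1^*\le\lambda^{-1/2}G^{1-n}\le G^{-n}.$$
Dilation preserves this distance. By Lemma 3, the gap exceeds $\Delta$ in the given architecture once $L$ is large.

Finally, each $\Phi_k$ is non-expansive, so
$$\|Z_k\|_{\rm HS}^2\le\sum_i\lambda_{k,i}\|a_i-b_i\|^2=N\cdot40w\eta^2=1 .$$
Hence $W_k\succeq2^{-1/2}I$. □

**Proof of Theorem 3.** Choose $\lambda$ so that
$$\eta=\tfrac1{20}\big(\beta(1-\alpha/10)-\beta(1)\big).$$
By (11) and $\beta\le\frac12$, we have $\alpha/3200\le\eta\le1/40$. Hence $90\le\lambda\le10^7/\alpha^2$. Let $D_v$ be the normalized anchor set with $\vartheta=1$ and $v_1=v$.

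All the $T_k$ now equal one map $T(v)=2H(v(2-v))$, where $H$ is a smooth increasing bijection of $[0,1]$. The argument of $\beta$ stays in $[0.8,1]$, so the integral in (11) gives
$$\frac{\max H'}{\min H'}\le(10/9)^{5/2}<\frac43 .$$

We use the classical substitution for the logistic map. Write $v=1-\cos\psi$ and $T(v)=1-\cos\bar\psi$, with $\psi,\bar\psi\in[0,\pi]$. For $s=\sin^2\psi$ we have $\sin^2(\bar\psi/2)=H(s)$. Hence, for $0<s<1$,
$$\Big|\frac{d\bar\psi}{d\psi}\Big|=2H'(s)\sqrt{\frac{s(1-s)}{H(s)(1-H(s))}}\ge\frac{2\min H'}{\max H'}\ge\frac32 .$$
Each half of $[0,\pi]$ is mapped monotonically onto $[0,\pi]$. So $[0,2]$ splits into $2^{n-1}$ intervals, each mapped onto $[0,2]$ by the iterate $T^{n-1}$. Each has length at most $\pi(2/3)^{n-1}$, because $|dv/d\psi|\le1$.

Any interval of length $2\pi(2/3)^{n-1}$ contains one of them. It therefore contains parameters with $v_n=0$ and with $v_n=1$, whose normalized kernel values differ by $(Q(1)-Q(0))/36>\Delta$.

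For a general architecture, Theorem 1 shows that the kernel values of the dilated examples are Lipschitz in $v$, uniformly in $L$. The convergence in Lemma 3 is thus uniform on $[0,2]$, and a single large $L$ suffices. □

**Proof of Theorem 4.** (a) Let $\Psi_k$, $\Phi_k$ and $W_k$ refer to the population network, and mark the empirical network with hats. Let $\delta_k$ be the largest root mean square of $\|\hat\Psi_k(y)-\Psi_k(y)\|$ over $y\in\{x,x',a_1,b_1\}$. Put
$$\zeta_i=\sqrt\lambda\,(\Phi_k(a_i)-\Phi_k(b_i)),\qquad C=\mathbb E\,\zeta_1\zeta_1^*,\qquad \bar C=\frac1m\sum_i\zeta_i\zeta_i^*,\qquad \bar W=(I+\bar C)^{-1/2}.$$
By (6) and exchangeability, $\|\hat W_k-\bar W\|$ has root mean square at most $2\sqrt\lambda\,\delta_{k-1}$.

Next let $f=\Phi_k(y)$. It has norm at most 1 and depends on the sample at most through the first pair. Write $R_t=((1+t^2)I+C)^{-1}$, and define $\bar R_t$ from $\bar C$ in the same way. Since $W_k=\frac2\pi\int_0^\infty R_t\,dt$,
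$$(\bar W-W_k)f=\frac2\pi\int_0^\infty\bar R_t\,(C-\bar C)R_tf\,dt,\qquad\|\bar R_t\|\le\frac1{1+t^2}.$$
Expand $(\bar C-C)R_tf=\frac1m\sum_i(\zeta_i\zeta_i^*-C)R_tf$. As $\|\zeta_i\|^2\le4\lambda$, the term $i=1$ has norm at most $4\lambda/m$. Given the first pair, the other terms are independent and centered. Their sum has second moment at most
$$\frac{4\lambda}m\langle R_tf,CR_tf\rangle\le\frac\lambda m .$$
So for $m\ge\lambda$, the root mean square of $\|(\bar W-W_k)f\|$ is at most $5\sqrt{\lambda/m}$. For $m<\lambda$ the same bound follows from $\|\bar W-W_k\|\le1$. Altogether,
$$\delta_k\le(1+2\sqrt\lambda)\,\delta_{k-1}+5\sqrt{\lambda/m},\qquad\delta_0=0 .$$
The expected kernel error is at most $2\delta_n\le5(1+2\sqrt\lambda)^n/\sqrt m$.

(b) For $\vartheta\in[1,2]$, let $\mu_\vartheta$ assign

- mass $1/n$ to each of the normalized pairs $2,\ldots,n$;
- mass $\vartheta\eta^2/n$ to the nonnegative pair $\frac16(\mathbf 1_{S_1}+\chi_1,\ \mathbf 1_{S_1}-\chi_1)$;
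- the remaining mass $(1-\vartheta\eta^2)/n$ to $(0,0)$.

The zero pair has no effect. The new first pair has $z_{1,1}=\sqrt{\vartheta\epsilon_1}\,\chi_1$. By (E2), Lemma 1 applies with the shared schedule and $v_1=0$.

In (5) we have $v_2=0$ at $\vartheta=1$, and
$$\frac{dv_2}{d\vartheta}=\frac{\epsilon_1}{2\eta_2}(1+10\vartheta\epsilon_1)^{-3/2}\ge\frac{\sqrt\lambda}{110\,n}\ge G .$$
So $v_2=v_2^*$ at some $\vartheta=1+\theta$ with $0<\theta\le G^{1-n}$. By Lemmas 1–3, after a large dilation the kernel values under $\mu_1$ and $\mu_{1+\theta}$ differ by more than $\Delta$.

On the other hand, bounding the Kullback–Leibler divergence by the chi-square divergence,
$${\rm KL}(\mu_{1+\theta}\,\|\,\mu_1)\le\Big(\frac{\theta\eta^2}{n}\Big)^2\Big(\frac n{\eta^2}+\frac n{1-\eta^2}\Big)\le\frac{\theta^2}\lambda\le G^{-2n}.$$
For $m\le G^{2n}/8$, Pinsker's inequality bounds the total variation between the two sample laws by $1/4$. Le Cam's two-point argument [16, Chapter 2] then gives error at least $\Delta/2$, with probability at least $(1-\frac14)/2=\frac38$, under one of the laws. □

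**Proof of Theorem 5.** Consider first the pixelwise limit in Lemma 3, and take $v_1=1$. At $\vartheta=1$, equation (5) gives $v_2=T_1(1)\ge G$. At $\vartheta=\frac12$ it gives $v_2<0$, since $\beta\le\frac12$ and $\beta(10\epsilon_1)\ge\beta(1)>\frac14$. Fix $\vartheta\in[\frac12,1]$ with $v_2=v_2^*$. The exact network then has $v_n=1$.

The maps $\tilde\varphi_k\circ J$ satisfy (E1). In the first layer they replace $\alpha=1+e^{-2}$ by
$$\tilde\alpha=1+\frac1{p_1}\sum_{j\le p_1}\cos(2\xi_j),$$
where the $\xi_j$ are independent standard normal variables. When $\tilde\alpha\le\alpha$, equations (5) and (11) show that the Fourier network has
$$\tilde v_2\le v_2^*-\frac{(\vartheta\epsilon_1)^2}{16\,\eta_2}(\alpha-\tilde\alpha)\le G^{2-n}-\frac G\alpha(\alpha-\tilde\alpha).$$
Thus $\tilde v_2\le0$ on the event $E=\{\alpha-\tilde\alpha\ge2G^{1-n}\}$. On this event every later $\tilde v_k$ is $0$, whatever the later frequencies are. By Lemmas 1 and 2, the normalized kernel error on $E$ exceeds $\Delta$.

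It remains to bound $\Pr(E)$. The variable $Y=\sqrt{p_1}(\alpha-\tilde\alpha)$ has mean zero and a fixed variance $s^2>0$. Its fourth moment is at most an absolute constant $C_4$. Hölder's inequality gives
$$\mathbb E\,Y_+=\tfrac12\mathbb E|Y|\ge\frac{s^3}{2\sqrt{C_4}}.$$
The Paley–Zygmund inequality, applied to $Y_+$, yields $\Pr(Y\ge c_0)\ge c_0$ for an absolute constant $c_0>0$. Hence $\Pr(E)\ge c_0$ whenever $p_1\le c_0^2G^{2n-2}/4$.

Finally, under dilation the exact kernel converges to its pixelwise value, and so does the Fourier kernel for every draw of the frequencies. By Fatou's lemma, for large $L$ the error exceeds $\Delta$ with probability at least $c_0/2$. Take $c=c_0^2/4$. □
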